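\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{The Stability Region Under Partial Channel Information:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mondal and Sharma gave a formula for the stability region of a multi-channel downlink whose scheduler sees only channel estimates. As printed, the formula is false in general: its sum over channels belongs outside the convex hull. We prove the corrected theorem and the throughput-optimality of MaxWeight together, in about a page, using no theorem on queues, Markov chains or separation of convex sets. The printed formula is recovered in every case in which it is true. The optimality of iterative MaxWeight and the delay bound each take a few more lines.
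\end{abstract}

\section{Introduction}

A basic question about a wireless scheduler is which arrival rates it can carry. Tassiulas and Ephremides \cite{te92}, \cite{te93} answered it for constrained networks and for fully observed ON/OFF channels, and showed with a quadratic Lyapunov function that MaxWeight rules are optimal. With perfect channel information and finitely many channel-states, Halabian \emph{et al.} \cite{hll} describe the multi-channel region by linear inequalities. Recently, Soprano-Loto \emph{et al.} \cite{sav} studied the single-server region as a Minkowski sum of simplices, and reproved its characterization through static policies.

In practice the scheduler has only estimates, and a transmission fails if its rate is too high. Shirani-Mehr \emph{et al.} \cite{scn} find the region of a MIMO downlink with imperfect estimates, and Ouyang \emph{et al.} \cite{omes} treat a single channel with rate adaptation. Mondal and Sharma \cite{ms} extend the latter model to many channels with dependent estimates. Their main result, Theorem 1 of \cite{ms}, is our subject.

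Two kinds of proof are closest to ours. The one in \cite{ms}, modelled on \cite{omes}, obtains sufficiency from a randomized policy and a drift criterion for Markov chains. It obtains necessity from a separating hyperplane, a second Lyapunov function and an instability criterion. MaxWeight then needs a further argument. The simplest proof known to us is Neely's \cite{n10}, \cite{nbook}, which covers more general networks and already avoids Markov chains. In \cite{n10}, strong stability is first shown to imply mean rate stability (Theorem 4(c)). An arbitrary policy is then imitated by a randomized one that ignores the queues (Lemma 2). A passage to the limit gives randomized policies that are feasible up to $\epsilon$ (Theorem 6). Policies of this kind also serve as the benchmark in the drift analysis.

We let the scheduler write down, before the estimate arrives, a table of what it would do for each estimate. The claimed region is a linear image of the set of tables, so one inequality ties every policy directly to the formula. Squaring the queue recursion then gives sufficiency, and summing it gives necessity. Both give explicit bounds at every finite time. The auxiliary policy, the second notion of stability and the $\epsilon$-approximation are therefore not needed, and neither are the hyperplane and the Markov chain criteria.

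The individual tools are old, and we claim only the shorter route. Tables are Shannon's strategies for channels with side information \cite{sh}. Averaging them is the idea behind Lemma 2 of \cite{n10}, and summing the recursion is Lemma 1 there. The squaring estimate is the standard one \cite{te92}, \cite{nbook}. Comparing MaxWeight with a point of the region is also familiar; see, \emph{e.g.}, \cite{es}.

This paper contributes the following.
\begin{itemize}
\item Firstly, we give one short proof of the stability region and the optimality of MaxWeight. It allows countably many estimates, unbounded rates and unbounded arrivals. Sufficiency uses a deterministic stationary policy, while necessity covers all causal policies.
\item Secondly, we show that the formula printed in \cite{ms} needs a correction, and find exactly when it is valid. The corrected form agrees with \cite{hll} when the estimates are perfect.
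\item Lastly, we deduce Theorems 3 and 4 of \cite{ms} from the same argument. The QoS model of \cite{ms} is not treated.
\end{itemize}

Section 2 sets up the model. Section 3 states the main theorem and discusses the printed formula. Sections 4 and 5 concern the two policies and the delay bound, and Section 6 concludes. Proofs are in the appendices; Appendix A contains the whole proof of the main theorem.

\section{System Model}

There are $N$ users, indexed by $i$, and $M$ channels, indexed by $j$. In slot $t=0,1,\ldots$, user $i$ receives $A_i(t)$ new packets, and channel $j$ can carry up to $X_{ij}(t)\in\mathcal{X}\subseteq\{0,1,2,\ldots\}$ packets to that user. The scheduler observes an estimate $S(t)$ of the matrix $X(t)$. The estimate ranges over a finite or countable set and takes the value $s$ with probability $p(s)>0$.

The triples $(A(t),X(t),S(t))$ are \emph{i.i.d.} over slots, with
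\[
\E A(t)=\lambda,\qquad \E A_i(t)^2<\infty,\qquad \E X_{ij}(t)^2<\infty .
\]
Any dependence within a slot is allowed. The scheduler knows the law of each $X_{ij}$ given $S$.

Let $H(t)$ consist of everything that happened before slot $t$, together with any private randomness of the scheduler. It is independent of $(A(t),X(t),S(t))$. A \emph{policy} chooses, as a function of $H(t)$ and $S(t)$, a user $I_j(t)$ and a rate $R_j(t)\in\mathcal{X}\cup\{0\}$ for each channel. Rate $0$ leaves the channel idle. Starting from a fixed vector $Q(0)\geqslant0$, the queues obey
\begin{align}
Q_i(t+1)&=(Q_i(t)-\mu_i(t))^+ + A_i(t),\label{rec}\\
\mu_i(t)&=\sum_{j}\mathbf{1}(I_j(t)=i)\,R_j(t)\,\mathbf{1}(R_j(t)\leqslant X_{ij}(t)).\label{mu}
\end{align}

The best mean service that channel $j$ can give user $i$ under estimate $s$ is
\[
c_{ij}(s)\triangleq\max_{x\in\mathcal{X}}\ x\,\Prob(X_{ij}\geqslant x\mid S=s).
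\]
The expression being maximized is at most $\E\{X_{ij}\mathbf{1}(X_{ij}\geqslant x)\mid S=s\}$, which tends to $0$ as $x\to\infty$. So there is a least maximizer $r^*_{ij}(s)$, and
\begin{equation}\label{summable}
\sum_s p(s)\,c_{ij}(s)\leqslant \E X_{ij}<\infty .
\end{equation}

We write $\mathcal{C}[\cdot]$ for the convex hull, $e_i$ for the $i$th unit vector and $|\cdot|$ for the Euclidean norm. Inequalities, minima and positive parts of vectors are coordinatewise. Since $\mu_i\leqslant\sum_jX_{ij}$, every policy satisfies
\begin{equation}\label{B}
\E\{|A(t)|^2+|\mu(t)|^2\}\leqslant B\triangleq\sum_i\E\Big\{A_i^2+\Big(\sum_jX_{ij}\Big)^2\Big\}<\infty .
\end{equation}

\section{The Network Stability Region}

\begin{defn}
The network is \emph{(strongly) stable} if, for every $i$,
\[
\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}\E Q_i(\tau)<\infty .
\]
\end{defn}

Let G be the class of stationary policies that look only at $(Q(t),S(t))$. As in \cite{ms}, the \emph{stability region} is the closure of the set of $\lambda$ for which some policy in G is stable.

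\begin{thm}\label{main}
The stability region is
\begin{equation}\label{region}
\Lambda=\sum_s p(s)\sum_{j=1}^M\mathcal{C}\big[\,0,\ c_{1j}(s)e_1,\ \ldots,\ c_{Nj}(s)e_N\big].
\end{equation}
More precisely:
\begin{enumerate}
\item[(a)] If $\lambda\in\rho\Lambda$ for some $0<\rho<1$, and in particular if $\lambda$ is interior to $\Lambda$, then a deterministic policy in G is stable.
\item[(b)] If $\lambda\notin\Lambda$, then its $\ell^1$ distance $d$ from $\Lambda$ is positive, and under every policy $\sum_i\E Q_i(t)\geqslant d\,t$ for all $t$.
\end{enumerate}
\end{thm}

\textbf{Proof} In Appendix A.

\medskip
The region is thus the same whether or not policies may randomize or use the past.

\subsection{An example}

Theorem 1 of \cite{ms} states that the region is
\[
\Lambda_0=\sum_s p(s)\ \mathcal{C}\Big[\,0,\ \sum_j c_{1j}(s)e_1,\ \ldots,\ \sum_j c_{Nj}(s)e_N\Big].
\]
Take $N=M=2$, and let $X(t)=S(t)$ be the identity matrix in every slot. Then $\Lambda_0$ is the triangle $\{\lambda\geqslant0:\lambda_1+\lambda_2\leqslant1\}$, while $\Lambda=[0,1]^2$. Always give channel $i$ to user $i$ at rate $1$. With Bernoulli$(3/4)$ arrivals and $Q(0)=0$, no queue ever holds more than one packet, although $(3/4,3/4)\notin\Lambda_0$. The irreducibility assumed in \cite{ms} does not help: independent Poisson$(3/4)$ arrivals give an irreducible chain on $\mathbb{Z}_+^2$, and it is stable by Theorem \ref{mw} below.

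The faulty step is in the necessity part of \cite[Appendix A]{ms}. The mean service vector is said to lie in $\Lambda_0$, although the user $I_j$ may vary with $j$. The next result says what remains true.

\begin{prop}\label{printed}
(a) $\Lambda_0$ is the stability region of the policies that give all channels to a single user in each slot.

(b) $\Lambda_0\subseteq\Lambda$, with equality if and only if the matrix $(c_{ij}(s))$ has rank at most one for every $s$.
\end{prop}

\textbf{Proof} In Appendix B.

\medskip
The printed formula therefore holds with one user, with one channel, or when $c_{ij}(s)$ does not depend on $j$.

\section{Throughput-optimal policies}

We call a policy \emph{throughput-optimal} if it is stable whenever $\lambda\in\rho\Lambda$ for some $0<\rho<1$. Both policies below are those of \cite{ms}. They are deterministic, belong to G and do not use $\lambda$.

\subsection{MaxWeight policy}

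On seeing $S(t)=s$, the policy \emph{MW} gives each channel $j$ to the first user $i$ maximizing $Q_i(t)c_{ij}(s)$, at rate $r^*_{ij}(s)$.

\begin{thm}\label{mw}
MW is throughput-optimal. Moreover, for every $v\in\Lambda$ and $t\geqslant1$,
\begin{equation}\label{upper}
2\,(v-\lambda)\cdot\sum_{\tau=0}^{t-1}\E Q(\tau)\leqslant |Q(0)|^2+Bt .
\end{equation}
\end{thm}

\textbf{Proof} In Appendix A, together with Theorem \ref{main}.

\subsection{Iterative MaxWeight policy}

Here, as in \cite{ms}, $\mathcal{X}$ has a largest element $x_{max}$. The policy \emph{iMW} treats the channels in the order $1,\ldots,M$. On channel $j$ it applies the MW rule to the virtual backlogs
\[
Q_i^{(j)}=\Big(Q_i-\sum_{l<j}\mathbf{1}(I_l=i)R_l\Big)^+ .
\]

\begin{thm}\label{imw}
iMW satisfies \eqref{upper} with $B+2M^2x_{max}^2$ in place of $B$, and is throughput-optimal.
\end{thm}

\textbf{Proof} In Appendix C.

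\section{A delay bound}

Put $m_i=\sum_{s,j}p(s)c_{ij}(s)$ and $m=\min_i m_i$. If $\Lambda$ has an interior point, then $m>0$.

\begin{thm}\label{delay}
If $m>0$ and $\lambda\in\rho\Lambda$ with $0<\rho<1$, then under MW
\[
\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}\sum_i\E Q_i(\tau)\leqslant\frac{NB}{2m(1-\rho)} .
\]
\end{thm}

\textbf{Proof} In Appendix D.

\medskip
For $\lambda\neq0$, Little's law gives the mean delay as the mean total backlog divided by $\sum_i\lambda_i$. Writing $B=(1+K)\sum_i\E A_i^2$, we obtain the bound in Theorem 4 of \cite{ms}, with an explicit $K$ and on the corrected region.

\section{Conclusions}

When a decision is viewed as a table chosen before the estimate, the stability region follows by squaring and summing the queue recursion. The region has one simplex for each estimate and each channel. The formula of \cite{ms} merges the channels into one simplex, and so describes a scheduler that serves one user at a time. The MaxWeight policies of \cite{ms} are nevertheless optimal on the full region.

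\section*{Appendix A}

\textbf{Proof of Theorems \ref{main} and \ref{mw}:}

A \emph{table} is an array $\gamma_{ij}(s)\geqslant0$ with $\sum_i\gamma_{ij}(s)\leqslant1$ for all $j,s$. Let $\Gamma$ be the set of tables. Formula \eqref{region} says that $\Lambda=V(\Gamma)$, where
\[
V_i(\gamma)=\sum_{s,j}p(s)\,c_{ij}(s)\,\gamma_{ij}(s).
\]
The set $\Lambda$ is closed, because $\Gamma$ is compact under entrywise convergence and $V$ is continuous by \eqref{summable}. Also, $0\leqslant w\leqslant v\in\Lambda$ implies $w\in\Lambda$: scale down each user's entries.

Given a policy, let $\gamma^t_{ij}(s)$ be $1$ if it would give channel $j$ to user $i$ on seeing $s$ in slot $t$, and $0$ otherwise. This table is a function of $H(t)$, as are the rates that would be used. Since $(X(t),S(t))$ is independent of $H(t)$, equation \eqref{mu} and the definition of $c_{ij}$ give
\begin{equation}\label{key}
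\E\{\mu(t)\mid H(t)\}\leqslant V(\gamma^t),\quad\text{with equality if the rates are } r^*_{ij}(s).
\end{equation}

\textit{Sufficiency}: Use MW and fix $v\in\Lambda$. For each $(s,j)$, the table $\gamma^t$ puts weight $1$ on the largest of the numbers $Q_i(t)c_{ij}(s)\geqslant0$. So it maximizes $Q(t)\cdot V(\gamma)$ over $\Gamma$, and \eqref{key} gives
\begin{equation}\label{weight}
\E\{Q(t)\cdot\mu(t)\}=\E\{Q(t)\cdot V(\gamma^t)\}\geqslant v\cdot\E Q(t).
\end{equation}
For $q,u,a\geqslant0$ we have $((q-u)^++a)^2\leqslant(q-u)^2+2qa+a^2$. Apply this to \eqref{rec}, add over $i$ and take expectations. By \eqref{B}, \eqref{weight} and the independence of $A(t)$ and $Q(t)$,
\[
\E|Q(t+1)|^2\leqslant\E|Q(t)|^2-2(v-\lambda)\cdot\E Q(t)+B .
\]
All terms are finite by induction, and summing over slots gives \eqref{upper}.

If $\lambda=\rho v$ with $0<\rho<1$, then $v-\lambda=(1-\rho)v\geqslant0$. So \eqref{upper} bounds the time average of $\E Q_i$ whenever $v_i>0$. A queue with $v_i=0$ has no arrivals and never grows. This proves (a) and Theorem \ref{mw}.

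\medskip
\textit{Necessity}: Take any policy and any $t\geqslant1$. The average $\bar\gamma=\frac1t\sum_{\tau<t}\E\gamma^\tau$ is again a table. By \eqref{rec}, $Q(t)\geqslant\sum_{\tau<t}(A(\tau)-\mu(\tau))$, so \eqref{key} gives $\E Q(t)\geqslant t(\lambda-V(\bar\gamma))$. Since also $\E Q(t)\geqslant0$,
\[
\E Q(t)\geqslant t(\lambda-w),\qquad\text{where } w=\min\{\lambda,V(\bar\gamma)\}\in\Lambda .
\]
Adding coordinates gives $\sum_i\E Q_i(t)\geqslant t\|\lambda-w\|_1\geqslant d\,t$. If $\lambda\notin\Lambda$, then $d>0$ because $\Lambda$ is closed, and the network is unstable. This proves (b).

The stably supported rates thus contain $\rho\Lambda$ for every $0<\rho<1$ and lie in the closed set $\Lambda$. Their closure is $\Lambda$. \hfill$\square$

\section*{Appendix B}

\textbf{Proof of Proposition \ref{printed}:}

(a) Let $\Gamma_0$ be the set of tables that do not depend on $j$. Then $\Lambda_0=V(\Gamma_0)$, and the policies in question have $\gamma^t\in\Gamma_0$. The set $\Gamma_0$ is compact, and is preserved by averaging and by scaling down a user's entries. The policy that gives all channels, at rates $r^*_{ij}(s)$, to the first maximizer of $Q_i\sum_jc_{ij}(s)$ maximizes $Q\cdot V(\gamma)$ over $\Gamma_0$. Appendix A uses nothing else about $\Gamma$ and MW, so it applies with these replacements.

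(b) The inclusion follows from $\Gamma_0\subseteq\Gamma$. Suppose every matrix has rank at most one. For each $s$, write $c_{ij}(s)=a_ib_j$ with $a_i,b_j\geqslant0$ and $\sum_jb_j=1$. Replacing $\gamma_{ij}(s)$ by $\sum_lb_l\gamma_{il}(s)$ moves any table into $\Gamma_0$ without changing $V$. Hence $\Lambda_0=\Lambda$.

Otherwise there are an estimate $s_0$, users $i,k$ and channels $j,l$ such that, at $s_0$,
\[
D\triangleq c_{ij}c_{kl}-c_{il}c_{kj}>0 .
\]
Using the values at $s_0$, set $q_i=c_{kj}+c_{kl}$, $q_k=c_{ij}+c_{il}$ and $q_n=0$ for all other $n$. Then
\[
q_ic_{ij}-q_kc_{kj}=q_kc_{kl}-q_ic_{il}=D .
\]
So at $s_0$, user $i$ alone maximizes $q_nc_{nj}$, and user $k$ alone maximizes $q_nc_{nl}$. The inequality
\[
\max_n\sum_{h=1}^M q_nc_{nh}(s)\leqslant\sum_{h=1}^M\max_n q_nc_{nh}(s),
\]
valid for all $s$, is therefore strict at $s_0$. Averaging over $s$ gives $\max_{v\in\Lambda_0}q\cdot v<\max_{v\in\Lambda}q\cdot v$. \hfill$\square$

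\section*{Appendix C}

\textbf{Proof of Theorem \ref{imw}:}

Fix $s$ and $j$, and let $I$ be the user chosen by iMW. We have $Q_i-Mx_{max}\leqslant Q_i^{(j)}\leqslant Q_i$ and $c_{ij}(s)\leqslant x_{max}$. So for every $i$,
\[
Q_Ic_{Ij}(s)\geqslant Q_I^{(j)}c_{Ij}(s)\geqslant Q_i^{(j)}c_{ij}(s)\geqslant Q_ic_{ij}(s)-Mx_{max}^2 .
\]
Take the maximum over $i$, sum over $j$ and average over $s$. This gives \eqref{weight} with $M^2x_{max}^2$ subtracted on the right. The rest of the sufficiency argument is unchanged. \hfill$\square$

\section*{Appendix D}

\textbf{Proof of Theorem \ref{delay}:}

We choose the comparison point as in \cite{n08} and \cite{ms}. Write $\lambda=\rho V(\gamma)$. The table with entries $\rho\gamma_{ij}(s)+(1-\rho)/N$ gives a point $v\in\Lambda$ with
\[
v_i-\lambda_i=(1-\rho)m_i/N\geqslant(1-\rho)m/N .
\]
Substitute $v$ in \eqref{upper}, divide by $t$ and let $t\to\infty$. \hfill$\square$

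\end{document}
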